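# Learnability of Classes of Borel Concepts with Finite DS Dimension Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the known bounds on PAC sample complexity hold for every class of Borel functions between Polish spaces, when nothing is assumed about the class as a whole. We prove that the usual axioms of set theory (ZFC), if consistent, do not decide this question. Under the continuum hypothesis or Martin's axiom, every such class of Daniely-Shalev-Shwartz (DS) dimension $d$ can be learned from $O((d+\log(1/\delta))/\varepsilon)$ examples, with all relevant events measurable. If instead there is a Sierpiński set of cardinality $\aleph_2$, then some class of real-valued piecewise sinusoids has DS dimension 1 and is not PAC learnable. Here the learner may be an arbitrary function, judged by outer probability. A Sierpiński set of cardinality $\aleph_\omega$ also yields binary classes of VC dimension at most $d$ for which every learner, proper or not, needs $\Omega(2^d/\varepsilon)$ examples.

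## 1 Introduction

A central goal of Probably Approximately Correct (PAC) learning [Valiant, 1984] is to read the sample complexity of a concept class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ from its finite projections. For binary classes the answer is $\Theta((d+\log(1/\delta))/\varepsilon)$, where $d$ is the Vapnik-Chervonenkis (VC) dimension [Hanneke, 2016]. For general label spaces, Brukhim et al. [2022] characterized learnability by the DS dimension of Daniely and Shalev-Shwartz [2014]. Hanneke, Moran, and Zhang [2024] extended the binary lower bound to this dimension. They matched it in dimension 1 by proving that the one-inclusion graphs are then acyclic. Pabbaraju [2026], building on Hanneke et al. [2026], matched it in every dimension.

However, the multiclass upper bounds contain a step that is not combinatorial. The learner orients one hypergraph for each sequence of features, by compactness if the hypergraph is infinite [Hanneke et al., 2024, footnote 1]. The analysis then integrates over all sequences, and as is customary it takes measurability for granted. For empirical risk minimization, such an assumption is known to be needed. A consistent learner can fail on a class of Borel sets of VC dimension 1. This was shown under the continuum hypothesis (CH) by Durst and Dudley [1980] and Blumer et al. [1989], and in ZFC by Campos et al. [2026]. These examples concern a badly chosen learner, whereas the sample complexity of a class concerns the best one. Indeed, Pestov [2011] proved under Martin's axiom that binary classes of finite VC dimension are learnable without any condition on the class as a whole. One may therefore hope that a careful choice of the learner always removes the difficulty.

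In this paper, we show that this hope can be neither proved nor refuted in ZFC, for classes of Borel concepts on Polish spaces. Under CH or Martin's axiom, we attain the optimal sample complexity for every such class of finite DS dimension. Pestov's learner returns the first consistent concept in a well-ordering. That rule cannot work here, because some learnable multiclass classes have no proper learner [Daniely and Shalev-Shwartz, 2014]. We use the well-ordering instead to select a small class whose one-inclusion graphs can be oriented measurably. In the other direction, we assume a large Sierpiński set, which exists after adding random reals. We then construct a class with real labels and DS dimension 1 on which every learner fails, although at each feature at most one pair of its concepts agree.

Furthermore, the phenomenon reaches binary classification. Under the same kind of assumption, the sample complexity can be exponential in the VC dimension, and a class of VC dimension at most 2 can have no proper learner. Ben-David et al. [2019] proved that learnability can be independent of ZFC for the problem of estimating the maximum. Our results show that ordinary classification is not exempt.

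The counterexamples are irregular sets of very simple concepts. They do not contradict theorems that impose joint measurability on the class, such as the image admissible Suslin condition [Dudley, 1999]. They show that some hypothesis of this kind is necessary for a proof in ZFC, whichever learner is used.

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $\mathfrak c=2^{\aleph_0}$. For a sequence $\mathbf s$, the subsequence indexed by $I$ is $\mathbf s_I$, and $\mathbf s_{-i}$ omits the $i$-th term. The set of label vectors that $\mathcal H$ produces on $\mathbf x\in\mathcal X^n$ is $\mathcal H|_{\mathbf x}$.

**Outline** Section 1.1 fixes the model and recalls the results we use, and Section 1.2 states our main theorems. Section 2 constructs the optimal learner. Section 3 develops a Fubini principle and derives the lower bounds from it. All proofs are in the appendices.

### 1.1 Multiclass learning

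Except in Proposition 3.6, $\mathcal X$ and $\mathcal Y$ are Polish spaces, and distributions are Borel probability measures on $\mathcal Z:=\mathcal X\times\mathcal Y$. A **concept class** is any nonempty set of Borel functions from $\mathcal X$ to $\mathcal Y$. Thus every concept class has cardinality at most $\mathfrak c$.

The outer probability $P^*(E)$ of a set $E$ is the least probability of a Borel set containing $E$. The error rate of an arbitrary function $g:\mathcal X\to\mathcal Y$ is
$$\mathrm{er}_P(g):=P^*(\{(x,y):g(x)\ne y\}).$$
A distribution $P$ is **realizable** if $\inf_{h\in\mathcal H}\mathrm{er}_P(h)=0$. A finite sequence of examples is realizable if some concept is consistent with it.

**Definition 1.1** (Learner and sample complexity). *A **learner** is any map $\mathcal A:\bigcup_{n\ge0}\mathcal Z^n\to\mathcal Y^{\mathcal X}$. It is **proper** if its values lie in $\mathcal H$. Its **sample complexity** $\mathcal M_{\mathcal A,\mathcal H}(\varepsilon,\delta)$ is the least $M\in\mathbb N\cup\{\infty\}$ such that*
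$$(P^n)^*(\{\mathbf s:\mathrm{er}_P(\mathcal A(\mathbf s))>\varepsilon\})\le\delta \tag{1}$$
*for all integers $n\ge M$ and all realizable $P$. We put $\mathcal M_{\mathcal H}:=\inf_{\mathcal A}\mathcal M_{\mathcal A,\mathcal H}$. The class is **PAC learnable** if some learner has finite sample complexity for all $\varepsilon,\delta\in(0,1)$.*

When the events involved are measurable, this is the usual definition. Our lower bounds apply to all learners in this wide sense. For the upper bound we prove more. A set or function is *universally measurable* if it is measurable for the completion of every Borel probability measure.

**Definition 1.2** (Regular learner). *A learner is **regular** for $\mathcal H$ if, for every realizable $P$ and every $n$, there is a Borel set $R\subseteq\mathcal Z^n$ with $P^n(R)=1$ such that $(\mathbf s,x)\mapsto\mathcal A(\mathbf s)(x)$ is universally measurable on $R\times\mathcal X$.*

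For a regular learner, the probabilities in (1) are ordinary probabilities under completed measures.

**Definition 1.3** (DS dimension, Daniely and Shalev-Shwartz 2014). *Two vectors are **$i$-neighbors** if they differ in coordinate $i$ and nowhere else. A **pseudo-cube** is a finite nonempty subset of $\mathcal Y^d$ in which each vector has an $i$-neighbor for each $i\in[d]$. The **DS dimension** $\dim(\mathcal H)$ is the supremum of all $d$ such that $\mathcal H|_{\mathbf x}$ contains a pseudo-cube for some $\mathbf x\in\mathcal X^d$.*

Coordinate projections of pseudo-cubes are pseudo-cubes. For binary classes, $\dim$ is the VC dimension.

The *one-inclusion graph* of $V\subseteq\mathcal Y^n$ has vertex set $V$. Its edges in direction $i$ are the maximal sets of vertices that agree outside coordinate $i$. We use two known results.

**Theorem 1.4** (Pabbaraju 2026). *If $V\subseteq\mathcal Y^n$ is finite and $\dim(V)\le d$, then the edges of its one-inclusion graph satisfy $\sum_e(|e|-1)\le d|V|$.*

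**Theorem 1.5** (Aden-Ali et al. 2023, Theorem 2.1). *Let $\mathcal A_0$ be invariant under permutations of the training sequence, and let $h$ be a concept. Suppose that every sequence $\mathbf s=((x_i,h(x_i)))_i$ has at most $M$ indices $i$ with $\mathcal A_0(\mathbf s_{-i})(x_i)\ne h(x_i)$. Let $\mathrm{er}_P(h)=0$, let $N$ be a positive multiple of 4, and let $S\sim P^N$. Then with probability at least $1-\delta$,*
$$\frac4{3N}\sum_{t=N/4}^{N-1}\mathrm{er}_P(\mathcal A_0(S_{[t]}))\le4.82\cdot\frac{M+\log(2/\delta)}N .$$

We apply Theorem 1.5 only when $\mathcal A_0$ is universally measurable on the sequences labeled by $h$.

Finally, we recall two notions from set theory; see Bartoszyński and Judah [1995].

**Definition 1.6.** *The cardinal $\mathrm{add}(\mathcal N)$ is the least number of Lebesgue null sets whose union is not null. A **Sierpiński set** is an uncountable subset of $[0,1]$ that meets every null set in a countable set.*

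We always have $\aleph_1\le\mathrm{add}(\mathcal N)\le\mathfrak c$. Each of CH and Martin's axiom implies $\mathrm{add}(\mathcal N)=\mathfrak c$. On the other hand, adding $\kappa\ge\aleph_1$ random reals with a measure algebra preserves cardinals and produces a Sierpiński set of cardinality $\kappa$ [Kunen, 1984]. Every uncountable subset of a Sierpiński set is again one.

### 1.2 Main results

Our first result gives the optimal upper bound for classes that are not too large.

**Theorem 1.7** (Summary of Theorem 2.5). *Every concept class with $|\mathcal H|\le\mathrm{add}(\mathcal N)$ and $\dim(\mathcal H)=d\in\mathbb N$ has a regular learner with sample complexity $O((d+\log(1/\delta))/\varepsilon)$. Under CH or Martin's axiom, the condition on $|\mathcal H|$ always holds.*

The second shows that, in other models of set theory, no learner attains this bound.

**Theorem 1.8** (Summary of Theorems 3.3 and 3.4).

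1. *If there is a Sierpiński set of cardinality $\aleph_2$, then some concept class with labels in $[-1,1]$ has $\dim(\mathcal H)=1$ and $\mathcal M_{\mathcal H}(\varepsilon,\delta)=\infty$ for all $\varepsilon,\delta<1/2$.*
2. *If there is a Sierpiński set of cardinality $\aleph_\omega$, then for every $d\ge2$ some binary concept class has VC dimension at most $d$ and $\mathcal M_{\mathcal H}(\varepsilon,1/8)>(2^d-2)/(64\varepsilon)$ for all $\varepsilon\le1/16$.*

Both CH and the existence of a Sierpiński set of cardinality $\aleph_\omega$ are consistent relative to ZFC. The two theorems therefore give the following.

**Corollary 1.9.** *If ZFC is consistent, then it neither proves nor refutes either of these statements about classes of Borel concepts on Polish spaces.*

1. *Every class of finite DS dimension is PAC learnable.*
2. *There is a constant $C$ such that every binary class of VC dimension $d\in\mathbb N$ has sample complexity at most $C(d+\log(1/\delta))/\varepsilon$.*

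*The first statement remains independent when restricted to DS dimension 1.*

## 2 Optimal learning via well-ordering

Throughout this section, $\dim(\mathcal H)=d\in\mathbb N$. We call a set **small** if its cardinality is less than $\mathrm{add}(\mathcal N)$. Under CH, small means countable. We orient the graphs of small classes in Section 2.1, reduce to small classes in Section 2.2, and bound the sample complexity in Section 2.3.

### 2.1 Measurable orientations for small classes

We encode an orientation by listing, at each vertex, the directions in which a mistake is allowed. The next lemma is the standard passage from density to orientations.

**Lemma 2.1.** *Let $V\subseteq\mathcal Y^n$ be finite with $\dim(V)\le d$. There are sets $O(v)\subseteq[n]$ of size at most $d$, for $v\in V$, such that $i\in O(v)\cup O(w)$ whenever $v,w\in V$ are $i$-neighbors.*

The small subclass chosen by our learner need not contain the target, or even a concept consistent with the sample. We therefore enlarge its projections.

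**Definition 2.2** (Local closure). *For $F\subseteq\mathcal H$, $n\ge d+1$ and $\mathbf x\in\mathcal X^n$, let*
$$V_F(\mathbf x):=\{\mathbf y\in\mathcal Y^n:\ \mathbf y_I\in F|_{\mathbf x_I}\text{ for every }I\subseteq[n]\text{ with }|I|=d+1\}.$$

Every projection of $V_F(\mathbf x)$ to $d+1$ coordinates lies in a projection of $\mathcal H$. Hence $\dim(V_F(\mathbf x))\le d$.

**Lemma 2.3.** *Let $F\subseteq\mathcal H$ be nonempty and small, and let $n\ge d+1$. There are universally measurable maps $p_{F,i}:\mathcal X^n\times\mathcal Y^{n-1}\to\mathcal Y$, for $i\in[n]$, such that*
$$|\{i\in[n]:p_{F,i}(\mathbf x,\mathbf y_{-i})\ne y_i\}|\le d\qquad\text{for all }\mathbf x\in\mathcal X^n\text{ and }\mathbf y\in V_F(\mathbf x).$$

Both lemmas are proved in Appendix A.

### 2.2 Reduction to small classes

Assume now that $|\mathcal H|\le\mathrm{add}(\mathcal N)$, and fix a well-ordering $\preceq$ of $\mathcal H$ of order type $|\mathcal H|$. Each initial segment $\mathcal H_t:=\{h\in\mathcal H:h\preceq t\}$ is then small. For a realizable sequence $\mathbf s$ of length at least $d+1$, define
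$$\tau(\mathbf s):=\max_{|I|=d+1}\ \min\{h\in\mathcal H:h\text{ is consistent with }\mathbf s_I\}. \tag{2}$$

The value $\tau(\mathbf s)$ is witnessed by $d+1$ examples, so it survives the deletion of any other example. Ben-David et al. [2019] use the maximum in a well-ordering in a similar way. Moreover, $\tau(\mathbf s)$ never exceeds the target, so for a fixed target it ranges over a small set.

Fix a default label $y_0$ and a Borel linear order on $\mathcal X$, obtained from a Borel injection into $\mathbb R$.

---

**Algorithm 1:** Leave-one-out learner $\mathcal A_0$

**Input:** Training sequence $\mathbf s\in\mathcal Z^{n-1}$ and test feature $u\in\mathcal X$.

1. If $n-1\le d$ or $\mathbf s$ is not realizable, **return** $y_0$.
2. If $u$ occurs in $\mathbf s$, **return** its label.
3. Set $F\leftarrow\mathcal H_{\tau(\mathbf s)}$.
4. Sort $u$ and the training features into a nondecreasing sequence $\mathbf x\in\mathcal X^n$. Let $i$ be the position of $u$, and let $\mathbf y_{-i}$ list the training labels in the sorted order.
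5. **return** $p_{F,i}(\mathbf x,\mathbf y_{-i})$.

---

**Proposition 2.4.** *The learner $\mathcal A_0$ is invariant under permutations of the training sequence, and it makes at most $2d+1$ leave-one-out mistakes on every realizable sequence. For each $h\in\mathcal H$, its prediction is universally measurable on the pairs $(\mathbf s,u)$ in which $\mathbf s$ is consistent with $h$.*

### 2.3 Upper bound on sample complexity

Following Aden-Ali et al. [2023], we take a majority vote of $\mathcal A_0$ over prefixes of the training sequence.

**Theorem 2.5.** *Let $|\mathcal H|\le\mathrm{add}(\mathcal N)$ and $\dim(\mathcal H)=d\in\mathbb N$. There is a regular learner $\mathcal A$ such that, for all $\varepsilon,\delta\in(0,1)$,*
$$\mathcal M_{\mathcal A,\mathcal H}(\varepsilon,\delta)\le9.64\cdot\frac{2d+1+\log(2/\delta)}\varepsilon+4 .$$

Proposition 2.4 and Theorem 2.5 are proved in Appendix B. The bound has the same order as the lower bound of Hanneke et al. [2024, Theorem 2.5], which holds for nondegenerate classes and small $\varepsilon,\delta$. That lower bound uses finitely supported distributions and raises no measurability issue.

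## 3 Lower bounds via Sierpiński sets

Lower bounds in learning usually draw the target at random and exchange the order of integration. This is unavailable for an arbitrary learner. Each target comes with its own Borel set of bad samples, and these sets may depend on the target in any way. We first find a substitute for the exchange.

### 3.1 A Fubini principle

Let $\Omega:=[0,1)^{\mathbb N}$, with the product Lebesgue measure $\mu$.

**Definition 3.1** (Generic set and Fubini property). *A set $\Theta\subseteq\Omega$ is **generic** if the family consisting of $1$ and the numbers $a_i$, for $a\in\Theta$ and $i\in\mathbb N$, is linearly independent over $\mathbb Q$.*

*It has the **$r$-Fubini property** if the following holds. For each $j\in[r]$ and $a\in\Theta$, let $f_{j,a}:\Omega^{r-1}\to[0,1]$ be a Borel function with $\int f_{j,a}\,d\mu^{r-1}\le\delta_j$. Then for every $\eta>0$ there is a tuple $\mathbf a=(a^1,\dots,a^r)$ of distinct elements of $\Theta$ such that*
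$$\sum_{j=1}^rf_{j,a^j}(\mathbf a_{-j})\le\sum_{j=1}^r\delta_j+\eta .$$

Nothing is assumed about the dependence of $f_{j,a}$ on $a$. Genericity will keep the dimension of our classes low. The Fubini property will let us argue as though the target were drawn from $\mu$.

**Lemma 3.2.** *Let $r\in\mathbb N$. If there is a Sierpiński set of cardinality $\aleph_r$, then there is a generic set $\Theta$ of cardinality $\aleph_r$ with the $r$-Fubini property.*

The proof is in Appendix C. The lemma is a relative of the symmetry axioms of Freiling [1986] and the strong Fubini theorems of Friedman [1980] and Shipman [1990]. Its counting step is the free set argument of Kuratowski [1951].

### 3.2 An unlearnable class of DS dimension 1

Let $\mathcal X=\mathbb N\times[0,1)$ and $\mathcal Y=[-1,1]$. We call the first coordinate of a feature its *block*. For $a\in\Omega$, define
$$h_a(i,x):=\cos\big(2\pi(x-2a_i)\big),$$
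and put $\mathcal H_\Theta:=\{h_a:a\in\Theta\}$.

**Theorem 3.3.** *Let $\Theta$ be generic and have the 2-Fubini property. Then $\dim(\mathcal H_\Theta)=1$. For every learner, every $n$ and all $\varepsilon,\delta<1/2$, some realizable distribution violates (1). In particular, such a class exists if there is a Sierpiński set of cardinality $\aleph_2$.*

The proof is in Appendix D. In block $i$, the concepts $h_a$ and $h_b$ cross at $a_i+b_i\bmod1$. For fixed $a$ and random $b$, these crossings are independent and uniform. The Fubini property produces two concepts and a sample of their crossings on which the learner must succeed for both. This is impossible, because the two concepts differ almost everywhere.

The class given by Lemma 3.2 has cardinality $\aleph_2$. This is the least possible, since Theorem 2.5 covers all classes of cardinality at most $\aleph_1$ in ZFC. Theorem 3.3 also shows that the optimal bound in DS dimension 1 [Hanneke et al., 2024, Theorem 3.2] needs its implicit measurability assumption. The one-inclusion graphs of $\mathcal H_\Theta$ are acyclic, and still no choice of orientations yields a PAC learner.

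The set $\Theta$ is built by transfinite recursion. We do not know whether a class with a Borel parametrization can behave in the same way.

**Open Question 1.** *Let $h:[0,1]\times\mathcal X\to\mathcal Y$ be Borel, and suppose that $\{h(\theta,\cdot):\theta\in[0,1]\}$ has finite DS dimension. Does ZFC prove that this class is PAC learnable in the sense of Definition 1.1?*

### 3.3 Binary classes

For $r\ge2$, let $\mathcal X=\mathbb N\times[0,1)^r$ and define
$$c_{j,a}(i,\mathbf x):=\mathbb 1\{x_j=a_i\},\qquad\mathcal C_{r,\Theta}:=\{c_{j,a}:j\in[r],\ a\in\Theta\}.$$
Each concept consists of one axis-parallel hyperplane in every block.

**Theorem 3.4.** *Let $d\ge2$ and $r=2^d-1$. Let $\Theta$ be generic and have the $r$-Fubini property. Then $\mathcal C_{r,\Theta}$ has VC dimension at most $d$, and*
$$\mathcal M_{\mathcal C_{r,\Theta}}(\varepsilon,1/8)>\frac{2^d-2}{64\,\varepsilon}\qquad\text{for all }\varepsilon\le1/16 .$$
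*In particular, such a class exists if there is a Sierpiński set of cardinality $\aleph_r$.*

An improper learner can satisfy two competing binary concepts by returning their union, so the argument of Theorem 3.3 no longer suffices. We instead force the learner to cover exponentially many hyperplanes at once. We then present a realizable distribution under which those hyperplanes carry the label 0. For proper learners, two competing concepts are enough.

**Proposition 3.5.** *Let $\Theta$ be generic and have the 2-Fubini property. Then $\mathcal C_{2,\Theta}$ has VC dimension at most 2, and every proper learner has infinite sample complexity for all $\varepsilon<1$ and $\delta<1/2$.*

Thus Martin's axiom cannot simply be dropped from the proper learnability theorem of Pestov [2011]. For improper binary learners we obtain only the exponential lower bound.

**Open Question 2.** *Does ZFC prove that every class of Borel sets of finite VC dimension has some PAC learner, possibly improper?*

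Finally, the next proposition explains why we work on Polish spaces. On general measurable spaces, where outer probabilities are defined through measurable supersets, the question has a negative answer in ZFC.

**Proposition 3.6.** *There are a measurable space and a class of measurable sets of VC dimension 1 with the following property. For every learner, there is a realizable distribution under which every output of the learner has error rate at least $1/2$.*

The results of this subsection are proved in Appendix E.

## A Orientations

We use the isomorphism theorem: a nonatomic Borel probability measure on a Polish space is Borel isomorphic to Lebesgue measure on $[0,1]$ [Kechris, 1995, Theorem 17.41]. It has the following standard consequence.

**Lemma A.1.** *Unions and intersections of small families of universally measurable sets are universally measurable.*

*Proof.* Fix a Borel probability measure $\nu$ and a small family of $\nu$-measurable sets. Choose a countable subfamily whose union $U$ has the largest possible measure. Then $E\setminus U$ is null for every member $E$ of the family. These null sets contain no atoms. By the isomorphism theorem, applied to the nonatomic part of $\nu$, their union is null. So the union of the family is $\nu$-measurable. Taking complements handles intersections. $\square$

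*Proof of Lemma 2.1.* Build a network with the following arcs:

- from the source to each edge $e$ of the one-inclusion graph, with capacity $|e|-1$;
- from $e$ to each $v\in e$, with capacity 1;
- from each $v\in V$ to the sink, with capacity $d$.

Consider a cut, and let $U\subseteq V$ be the set of vertices on its source side. Its capacity is at least
$$d|U|+\sum_e\min\{|e|-1,\ |e\setminus U|\}=\sum_e(|e|-1)+d|U|-\sum_e\max\{|e\cap U|-1,\ 0\}.$$
By Theorem 1.4 applied to $U$, this is at least $\sum_e(|e|-1)$. Hence an integral flow saturates all arcs leaving the source.

Let $O(v)$ be the set of directions of the edges that send flow to $v$. Then $|O(v)|\le d$. Each edge sends flow to all but one of its vertices, which gives the required property. $\square$

*Proof of Lemma 2.3.* Let $G:=F^n$, and fix a well-ordering $<$ of $G$. Both $G$ and the family of its finite subsets are small. For $g=(g_1,\dots,g_n)\in G$, write $g(\mathbf x):=(g_1(x_1),\dots,g_n(x_n))$. Every element of $V_F(\mathbf x)$ has this form. For fixed $g$, the set
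$$\{\mathbf x:g(\mathbf x)\in V_F(\mathbf x)\}=\bigcap_{|I|=d+1}\ \bigcup_{h\in F}\ \bigcap_{i\in I}\{\mathbf x:h(x_i)=g_i(x_i)\} \tag{3}$$
is universally measurable by Lemma A.1.

Let $\mathcal O$ be the finite set of subsets of $[n]$ of size at most $d$, with a fixed linear order. Call $O\in\mathcal O^G$ *valid at $\mathbf x$* if $i\in O(g)\cup O(g')$ whenever $g(\mathbf x)$ and $g'(\mathbf x)$ are $i$-neighbors that both lie in $V_F(\mathbf x)$. Each of these constraints involves two coordinates of $O$. Any finitely many of them can be satisfied, by Lemma 2.1. So the valid assignments form a nonempty compact subset of $\mathcal O^G$.

Define $O_{\mathbf x}(g)$ by recursion on $g$. It is the least $o\in\mathcal O$ for which some valid assignment agrees with $O_{\mathbf x}$ below $g$ and takes the value $o$ at $g$. The sets of valid assignments that agree with the choices made so far form a decreasing chain of nonempty compact sets. Thus the recursion can always continue, and $O_{\mathbf x}$ is valid.

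We show by induction on $g$ that $\mathbf x\mapsto O_{\mathbf x}(g)$ is universally measurable. By compactness, a value $o$ is available at $g$ if and only if the following holds for every finite $K\subseteq G$ containing $g$: some assignment on $K$ satisfies the constraints within $K$, agrees with $O_{\mathbf x}$ on $\{g'\in K:g'<g\}$, and takes the value $o$ at $g$. For a fixed $K$, this condition on $\mathbf x$ is a finite Boolean combination of Borel conditions, sets of the form (3), and conditions on earlier values $O_{\mathbf x}(g')$. Lemma A.1 completes the induction.

Call $g$ *eligible* for $(\mathbf x,\mathbf y_{-i})$ if
$$g(\mathbf x)\in V_F(\mathbf x),\qquad g(\mathbf x)_{-i}=\mathbf y_{-i},\qquad i\notin O_{\mathbf x}(g).$$
By validity, all eligible $g$ have the same label $g_i(x_i)$. Let $p_{F,i}(\mathbf x,\mathbf y_{-i})$ be this label, or a fixed default label if no $g$ is eligible. The set on which a given $g$ is eligible is universally measurable, and $G$ is small. So $p_{F,i}$ is universally measurable.

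Finally, let $\mathbf y=g(\mathbf x)\in V_F(\mathbf x)$. For each $i\notin O_{\mathbf x}(g)$, the tuple $g$ is eligible, and so $p_{F,i}(\mathbf x,\mathbf y_{-i})=y_i$. At most $d$ indices remain. $\square$

## B Proofs of Proposition 2.4 and Theorem 2.5

*Proof of Proposition 2.4.* In a realizable sequence, equal features have equal labels. Hence every step of Algorithm 1 is well defined and unaffected by permutations of the training sequence.

Let $\mathbf s=((x_i,y_i))_{i\in[n]}$ be realizable. We may assume that it is sorted. If $n\le d+1$, the mistake bound is trivial. Otherwise, put $t:=\tau(\mathbf s)$ and let $I$ attain the maximum in (2). By the definition of $t$, we have $\mathbf y\in V_{\mathcal H_t}(\mathbf x)$.

Let $i\notin I$, so that $\tau(\mathbf s_{-i})=t$. If $x_i$ occurs in $\mathbf s_{-i}$, the prediction is correct. Otherwise, step 4 recovers $\mathbf x$ and the position $i$, and the prediction is $p_{\mathcal H_t,i}(\mathbf x,\mathbf y_{-i})$. By Lemma 2.3, at most $d$ of these predictions are wrong. Adding the $d+1$ indices in $I$ gives at most $2d+1$ mistakes.

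For measurability, fix a training length of at least $d+1$; shorter lengths give a constant prediction. Let $R_h$ be the Borel set of sequences of this length that are consistent with $h$. On $R_h$, the map $\tau$ takes values in the small set $\mathcal H_h$. For $t\preceq h$,
$$\{\mathbf s\in R_h:\tau(\mathbf s)\preceq t\}=R_h\cap\bigcap_{|I|=d+1}\ \bigcup_{h'\preceq t}\{\mathbf s:h'\text{ is consistent with }\mathbf s_I\}.$$
By Lemma A.1 these sets are universally measurable, and so are the sets $\{\mathbf s\in R_h:\tau(\mathbf s)=t\}$. On each of the latter the prediction is universally measurable, because step 2 and sorting are Borel operations. One more application of Lemma A.1 finishes the proof. $\square$

*Proof of Theorem 2.5.* For $n<4$, let $\mathcal A$ output the constant $y_0$. For $n\ge4$, put $N:=4\lfloor n/4\rfloor$. Let $\mathcal A(\mathbf s)(x)$ be the label predicted by a strict majority of the classifiers $\mathcal A_0(\mathbf s_{[t]})$ with $N/4\le t<N$, or $y_0$ if there is no such label. The vote errs only where at least half of these classifiers err.

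Let $P$ be realizable. Choose $h_l\in\mathcal H$ such that $\eta_l:=\mathrm{er}_P(h_l)$ decreases to 0. Let $R$ be the Borel set of sequences in $\mathcal Z^n$ that are consistent with some $h_l$. Then $P^n(R)=1$. By Proposition 2.4, $\mathcal A$ is universally measurable on $R\times\mathcal X$. Thus $\mathcal A$ is regular.

Let $P_l$ be the law of $(X,h_l(X))$ for $(X,Y)\sim P$. Then $P_l^n(R)=1$, and the total variation distance between $P$ and $P_l$ is at most $\eta_l$. Put
$$b:=9.64\cdot\frac{2d+1+\log(2/\delta)}N .$$
Theorem 1.5 gives $P_l^n(\mathrm{er}_{P_l}(\mathcal A(S))>b)\le\delta$. Consequently,
$$P^n\big(\mathrm{er}_P(\mathcal A(S))>b+\eta_l\big)\le\delta+n\eta_l .$$
Letting $l\to\infty$ yields $P^n(\mathrm{er}_P(\mathcal A(S))>b)\le\delta$. The stated bound follows from $N\ge n-3$. $\square$

## C Proof of Lemma 3.2

*Proof.* We work in the space $\Omega^{\mathbb N}$ of sequences $\sigma=(\sigma(1),\sigma(2),\dots)$, with the measure $\mu^{\mathbb N}$. By the isomorphism theorem, it has a subset $\Sigma_0$ of cardinality $\aleph_r$ that meets every null set in a countable set.

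**Step 1: genericity.** We choose members of $\Sigma_0$ by a recursion of length $\omega_r$. We maintain that 1 and all real coordinates of the chosen members are linearly independent over $\mathbb Q$.

At stage $\alpha$, a candidate is unsuitable if it satisfies a rational linear relation that involves at least one of its own coordinates, and possibly 1 and earlier coordinates. There are at most $\max\{|\alpha|,\aleph_0\}<\aleph_r$ such relations, and each defines a null set. So fewer than $\aleph_r$ members of $\Sigma_0$ are unsuitable, and the recursion continues.

Let $\Sigma$ be the set of chosen members, and put $\Theta:=\{\sigma(t):\sigma\in\Sigma,\ t\in\mathbb N\}$. This set is generic and has cardinality $\aleph_r$. Different members of $\Sigma$ have no term in common.

**Step 2: conditional scores.** Let the functions $f_{j,a}$ be as in Definition 3.1, and consider any $\sigma_1,\dots,\sigma_r\in\Sigma$. For $j\in[r]$ and $0\le k\le r$, we define a function $g_j^k$ of $(a^1,\dots,a^k)$ as follows.

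- For $k\ge j$ and $a^j\in\Theta$,
$$g_j^k(a^1,\dots,a^k):=\int f_{j,a^j}(\mathbf a_{-j})\,d\mu(a^{k+1})\cdots d\mu(a^r).$$
- For $k=j-1$,
$$g_j^{j-1}(a^1,\dots,a^{j-1}):=\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tg_j^j(a^1,\dots,a^{j-1},\sigma_j(t)). \tag{4}$$
- For $k<j-1$, the function $g_j^k$ is the integral of $g_j^{j-1}$ over $a^{k+1},\dots,a^{j-1}$.

The function in (4) is Borel, since it is built from countably many Borel functions. By Fatou's lemma, $g_j^0\le\delta_j$. The functions $g_j^k$ depend on $\sigma_1,\dots,\sigma_r$ only through $\sigma_j$.

Now let $k\in[r]$ and $j\ne k$, and let $a^l$ be a term of $\sigma_l$ for each $l<k$. Then $a\mapsto g_j^k(a^1,\dots,a^{k-1},a)$ is a bounded Borel function with integral $g_j^{k-1}(a^1,\dots,a^{k-1})$. By the strong law of large numbers, almost every $\sigma\in\Omega^{\mathbb N}$ satisfies
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^Tg_j^k(a^1,\dots,a^{k-1},\sigma(t))=g_j^{k-1}(a^1,\dots,a^{k-1}). \tag{5}$$

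For fixed $k$, there are countably many choices of $j\ne k$ and of the terms $a^1,\dots,a^{k-1}$. Let $E_k$ be the set of $\sigma\in\Sigma$ that violate (5) for at least one of these choices. It is the intersection of $\Sigma$ with a null set, so it is countable. It depends only on the sequences $\sigma_l$ with $l\ne k$.

**Step 3: choosing the sequences.** Fix pairwise disjoint sets $\Sigma_1,\dots,\Sigma_r\subseteq\Sigma$ with $|\Sigma_k|=\aleph_k$. We choose $\sigma_r,\sigma_{r-1},\dots,\sigma_1$ in this order.

Suppose that $\sigma_{k+1},\dots,\sigma_r$ have been chosen. Take the union of the sets $E_k$ over all possible $(\sigma_1,\dots,\sigma_{k-1})\in\Sigma_1\times\dots\times\Sigma_{k-1}$. It has cardinality at most $\aleph_{k-1}$, so we can choose $\sigma_k\in\Sigma_k$ outside it. At the end, the sequences are distinct and $\sigma_k\notin E_k$ for every $k$.

**Step 4: choosing the terms.** Put $\Phi_k:=\sum_{j=1}^rg_j^k$, so that $\Phi_0\le\sum_j\delta_j$. Suppose that terms $a^1,\dots,a^{k-1}$ of $\sigma_1,\dots,\sigma_{k-1}$ have been chosen. Apply (5) to the summands with $j\ne k$, and (4) to the summand with $j=k$. This gives
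$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Phi_k(a^1,\dots,a^{k-1},\sigma_k(t))=\Phi_{k-1}(a^1,\dots,a^{k-1}).$$
Hence some term $a^k$ of $\sigma_k$ satisfies
$$\Phi_k(a^1,\dots,a^k)\le\Phi_{k-1}(a^1,\dots,a^{k-1})+\eta/r .$$
After $r$ steps we have distinct $a^1,\dots,a^r\in\Theta$ with
$$\sum_{j=1}^rf_{j,a^j}(\mathbf a_{-j})=\Phi_r(\mathbf a)\le\sum_{j=1}^r\delta_j+\eta .\qquad\square$$

## D Proof of Theorem 3.3

*Proof.* **The dimension.** Let $a,b\in\Theta$ be distinct. Genericity gives $2(a_i-b_i)\notin\mathbb Z$, so
$$h_a(i,x)=h_b(i,x)\iff2(x-a_i-b_i)\in\mathbb Z. \tag{6}$$
In particular, $h_a$ and $h_b$ agree at exactly two points of each block, and $\dim(\mathcal H_\Theta)\ge1$.

Suppose that two different pairs $\{a,b\}$ and $\{a',b'\}$ both satisfy (6) at the same feature. Then $2(a_i+b_i-a'_i-b'_i)$ is an integer, which contradicts genericity. So at most one pair of concepts agree at any feature.

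In a two-dimensional pseudo-cube, the first coordinate takes at least two values, and each value is shared by at least two vectors. This would give two different pairs of concepts that agree at one feature. Hence $\dim(\mathcal H_\Theta)=1$.

**The lower bound.** Suppose that a learner $\mathcal A$ satisfies (1) for all realizable distributions, for some $n$ and some $\varepsilon,\delta<1/2$. Let $J=(J_1,\dots,J_n)$ be uniform on $[m]^n$, and let $D$ be the event that its entries are distinct. Choose $m$ so large that $\mathbb P(D)>2\delta$.

Let $\lambda$ be the uniform distribution on $[m]\times[0,1)$. For $a\in\Theta$, let $P_a$ be the law of $(X,h_a(X))$ with $X\sim\lambda$. By (1), there is a Borel set $B_a\subseteq\mathcal Z^n$ with $P_a^n(B_a)\le\delta$ such that
$$\mathrm{er}_{P_a}(\mathcal A(\mathbf s))\le\varepsilon\qquad\text{for all }\mathbf s\notin B_a .$$

For $a,b\in\Omega$, let $\mathbf s(a,b,J)$ be the sequence with features $(J_l,\ a_{J_l}+b_{J_l}\bmod1)$, for $l\in[n]$, labeled by $h_a$. The $l$-th label equals $\cos(2\pi(b_{J_l}-a_{J_l}))$. Therefore $\mathbf s(a,b,J)=\mathbf s(b,a,J)$. For $a\in\Theta$, define the Borel function
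$$f_a(b):=\mathbb P_J\big(D\text{ and }\mathbf s(a,b,J)\in B_a\big).$$

Fix $a$ and a tuple $J$ with distinct entries, and draw $b\sim\mu$. The numbers $a_{J_l}+b_{J_l}\bmod1$ are independent and uniform. So $\mathbf s(a,b,J)$ has the law of a sample from $P_a^n$ conditioned on its blocks being $J$. It follows that
$$\int f_a\,d\mu\le P_a^n(B_a)\le\delta .$$

Apply the 2-Fubini property with $f_{1,a}=f_{2,a}=f_a$. It gives distinct $a,b\in\Theta$ with $f_a(b)+f_b(a)<\mathbb P(D)$. Thus for some $J$, the sequence $\mathbf s:=\mathbf s(a,b,J)$ lies outside $B_a\cup B_b$.

The classifier $\mathcal A(\mathbf s)$ then agrees with $h_a$ on a Borel set of $\lambda$-measure at least $1-\varepsilon$. The same holds for $h_b$. Hence $\lambda(h_a=h_b)\ge1-2\varepsilon>0$, which contradicts (6). The last assertion of the theorem follows from Lemma 3.2. $\square$

## E Binary classes

For a given $m\in\mathbb N$, let $\lambda$ be the uniform distribution on $[m]\times[0,1)^r$. Let $\nu_{j,a}$ be the law of the feature obtained by drawing $(i,\mathbf x)\sim\lambda$ and replacing $x_j$ by $a_i$. The concept $c_{j,a}$ equals 1 almost surely under $\nu_{j,a}$, and 0 almost surely under $\lambda$.

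If $\Theta$ is generic, then $a\mapsto a_i$ is injective on $\Theta$ for every $i$. So each feature is labeled 1 by at most $r$ concepts of $\mathcal C_{r,\Theta}$. Each point of a shattered set of size $d+1$ is labeled 1 by at least $2^d$ concepts. Hence the VC dimension is at most $d$ whenever $r<2^d$. This proves the dimension bounds in Theorem 3.4 and Proposition 3.5.

*Proof of Theorem 3.4.* Put
$$q:=r-1,\qquad\rho:=8\varepsilon\le\tfrac12,\qquad n:=\lfloor q/(64\varepsilon)\rfloor .$$
Suppose that a learner $\mathcal A$ satisfies (1) at this $n$, with $\delta=1/8$, for all realizable distributions. It suffices to derive a contradiction. Choose $m$ so that $n$ independent uniform blocks in $[m]$ are distinct with probability at least $23/24$.

**Step 1: one distribution for each concept.** For $j\in[q]$ and $a\in\Theta$, define $P_{j,a}$ as follows. With probability $1-\rho$, draw a feature from $\nu_{j,a}$ and label it 1. Otherwise, draw a feature from $\lambda$ and label it 0. This distribution is realized by $c_{j,a}$. So there is a Borel set $B_{j,a}\subseteq\mathcal Z^n$ with $P_{j,a}^n(B_{j,a})\le1/8$, outside which the output of $\mathcal A$ has error rate at most $\varepsilon$ under $P_{j,a}$.

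**Step 2: the hard distribution.** For $\mathbf a=(a^1,\dots,a^r)\in\Omega^r$, define $Q_{\mathbf a}$ by drawing a uniform block $i\in[m]$ and then proceeding as follows.

- With probability $1-\rho$, output the feature $(i,(a^1_i,\dots,a^r_i))$ with label 1.
- Otherwise, draw a uniform index $L\in[q]$. Set $x_L:=a^L_i$, draw the other coordinates independently and uniformly, and output $(i,\mathbf x)$ with label 0.

If $a^r\in\Theta$, then $Q_{\mathbf a}$ is realized by $c_{r,a^r}$, because $L$ never equals $r$.

Generate $S\sim Q_{\mathbf a}^n$ in this way. For $j\in[q]$, let $D_j$ be the event that the blocks are distinct and no draw uses $L=j$. Then
$$\mathbb P(D_j^c)\le\frac1{24}+\frac{n\rho}q\le\frac1{24}+\frac18 . \tag{7}$$

**Step 3: applying the Fubini property.** For $j\in[q]$ and $a^j\in\Theta$, define the Borel function
$$f_{j,a^j}(\mathbf a_{-j}):=\mathbb P\big(D_j\text{ and }S\in B_{j,a^j}\big).$$

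To bound its integral, fix $a^j$ and draw $\mathbf a_{-j}\sim\mu^{r-1}$. Condition on the blocks, the labels and the indices $L$, and suppose that they satisfy $D_j$. Since the blocks are distinct, the $n$ features are independent. A feature with label 1 in block $i$ has $j$-th coordinate $a^j_i$, and its other coordinates are independent and uniform. A feature with label 0 is uniform in its block, because $L\ne j$.

These are the conditional laws under $P_{j,a^j}^n$, given the blocks and labels. The blocks and labels also have the same joint law under both distributions. Therefore
$$\int f_{j,a^j}\,d\mu^{r-1}\le P_{j,a^j}^n(B_{j,a^j})\le\frac18 .$$

Put $f_{r,a}:=0$ for all $a$. The $r$-Fubini property with $\eta=q/24$ gives $\mathbf a\in\Theta^r$ such that
$$\frac1q\sum_{j=1}^qf_{j,a^j}(\mathbf a_{-j})\le\frac18+\frac1{24}.$$
Fix this $\mathbf a$, and call $j\in[q]$ *served* by $S$ if $S\notin B_{j,a^j}$. Together with (7), the last inequality shows that the expected fraction of unserved indices is at most $1/3$. By Markov's inequality, the Borel set of samples that serve at least $q/2$ indices has $Q_{\mathbf a}^n$-probability at least $1/3$.

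**Step 4: the error rate.** Let $\mathbf s$ be such a sample, and put $g:=\mathcal A(\mathbf s)$. For each served $j$, we have $\mathrm{er}_{P_{j,a^j}}(g)\le\varepsilon$. So there is a Borel set $U_j$ on which $g=1$ and which satisfies
$$\nu_{j,a^j}(U_j)\ge1-\frac\varepsilon{1-\rho}\ge\frac78 .$$
Under $Q_{\mathbf a}$, the feature has law $\frac1q\sum_{j\le q}\nu_{j,a^j}$ given the label 0. Hence
$$\mathrm{er}_{Q_{\mathbf a}}(g)\ge\frac\rho q\sum_{j\text{ served}}\nu_{j,a^j}(U_j)\ge8\varepsilon\cdot\frac12\cdot\frac78>\varepsilon .$$

Thus $\mathcal A$ fails on the realizable distribution $Q_{\mathbf a}$ with outer probability at least $1/3>1/8$. This contradiction gives $\mathcal M_{\mathcal C_{r,\Theta}}(\varepsilon,1/8)\ge n+1>q/(64\varepsilon)$. The last assertion of the theorem follows from Lemma 3.2. $\square$

*Proof of Proposition 3.5.* Suppose that a proper learner satisfies (1) for all realizable distributions, for some $n$, $\varepsilon<1$ and $\delta<1/2$. Choose $m$, $J$ and $D$ as in Appendix D. Let $P_{j,a}$ draw a feature from $\nu_{j,a}$ and label it 1. Let $B_{j,a}$ be a Borel set of $P_{j,a}^n$-measure at most $\delta$ that contains all samples on which the learner fails for $P_{j,a}$.

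Let $\mathbf s(a,b,J)$ consist of the features $(J_l,(a_{J_l},b_{J_l}))$, all labeled 1. Define
$$f_{1,a}(b):=\mathbb P_J(D\text{ and }\mathbf s(a,b,J)\in B_{1,a}),\qquad f_{2,b}(a):=\mathbb P_J(D\text{ and }\mathbf s(a,b,J)\in B_{2,b}).$$
As in Appendix D, both functions have integral at most $\delta$. The 2-Fubini property then gives $a,b\in\Theta$ and a sequence outside $B_{1,a}\cup B_{2,b}$.

Every concept other than $c_{j,a}$ has error rate 1 under $P_{j,a}$. So the output on this sequence must equal both $c_{1,a}$ and $c_{2,b}$, which is impossible. $\square$

*Proof of Proposition 3.6.* Let $\kappa$ be the least cardinal with $2^\kappa>\mathfrak c$. Then $\aleph_1\le\kappa\le\mathfrak c$ and $2^{<\kappa}=\mathfrak c$. Since $2^\kappa=(2^{<\kappa})^{\mathrm{cf}(\kappa)}$, the cofinality of $\kappa$ is uncountable.

Let $\mathcal X$ be the tree of binary sequences of length less than $\kappa$, which has $\mathfrak c$ nodes. The concepts are its $2^\kappa$ branches, and the $\sigma$-algebra is the one they generate. No branch contains two incomparable nodes, and a branch that contains a node contains its predecessors. Hence the VC dimension is 1.

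We define two kinds of $\{0,1\}$-valued probability measures.

- Fix a branch $b$. Every other branch meets $b$ in a bounded initial segment, and $\mathrm{cf}(\kappa)$ is uncountable. So every measurable set either contains or misses a final segment of $b$. Let $\nu_b$ give measure 1 to the sets of the first kind.
- The tree is not covered by countably many branches. For every measurable set, either the set or its complement is so covered. Let $\nu$ give measure 0 to the measurable sets that are so covered.

Let $P_b$ be the equal mixture of $\nu_b$ with label 1 and $\nu$ with label 0. It is realized by $b$.

Suppose that $\mathrm{er}_{P_b}(g)<1/2$. Then $\{g=1\}$ contains a final segment of $b$ and is covered by countably many branches. The branch $b$ must belong to any such cover. Thus each classifier has error rate below $1/2$ for only countably many $b$.

A learner has at most $\mathfrak c$ outputs, whereas there are more than $\mathfrak c$ branches. So for some $b$, every output has error rate at least $1/2$ under $P_b$. $\square$
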